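# From Rainbow Cycles to Head-On Stretches: Nearly Tight Makespan Bounds for Path-Following Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots that follow prescribed paths asynchronously through cells that hold one robot each. We assume that no path repeats a cell and that the first and last cells of a path lie on no other path. Let $C$ be the largest number of paths through a cell and $D$ the largest path length. We introduce the *head-on degree* $\Lambda$, a local measure of traffic in opposite directions. For $N$ robots we compute, in expected polynomial time, a schedule of length $O((\Lambda C+D)\log^9 n)$, where $n=2ND$. It uses no buffers, detours, backward moves or simultaneous rotations, and a distributed policy executes it safely under arbitrary delays. The bound is optimal in the worst case up to the logarithmic factor, provided that $D=\Omega(\Lambda\log C)$. For one-way traffic on a workspace of bounded degree, the schedule is within a polylogarithmic factor of optimal on every instance. In contrast, two-way traffic can force makespan $\Omega(CD/\log C)$ even on the square grid.

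*Keywords:* Multi-robot systems; Deadlock avoidance; Makespan; Congestion and dilation.

## 1 Introduction

Robots in warehouses and factories often receive their paths in advance. What remains is to decide when each robot moves. Sahin and Ozay [1] call this the Multi-Robot Path Execution (MRPE) problem and solve it with a drinking philosophers algorithm. They trace deadlocks to *rainbow cycles*, which are cycles whose edges belong to different robots, and make robots reserve the regions formed by these cycles. Their aim is to allow as much concurrency as possible, and they observe experimentally that one-way corridors help.

This leaves open how much concurrency is possible at all. If some cell lies on $C$ paths and some path has $D$ moves, the makespan is at least $\max(C,D)$. For packets that can wait in queues, makespan $O(C+D)$ is always achievable [8]. A robot, however, can wait only on its own path, where it blocks others, cannot be overtaken and may close a circular wait. For robots we know of no published general bound better than $O(CD)$.

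We answer the question up to logarithmic factors for simple paths with private end cells. The answer involves a parameter $\Lambda$, defined in Section 3 from the stretches that robots traverse in opposite directions. With $\tilde O$ hiding powers of $\log(2ND)$, the results are as follows.

- Makespan $\tilde O(\Lambda C+D)$ is always achievable (Theorem 1).
- Makespan $\Omega(\Lambda C+D)$ is sometimes necessary, for all $\Lambda\ge4$, $C\ge2$ and $D=\Omega(\Lambda\log C)$. This holds even with central control and no delays (Theorem 2).
- One-way traffic on a workspace of bounded degree has $\Lambda=O(1)$, however many rainbow cycles it contains. It can therefore be executed in time $\tilde O(C+D)$, while the policy of [1] may need $\Omega(CD)$ (Proposition 4).
- On the square grid, if each two-way stretch fits in an $H\times H$ box, makespan $\tilde O(H^2C+D)$ is achievable. The factor $H^2$ cannot be improved beyond logarithms (Theorem 3).

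The main idea is to let a moving robot evict a resting one. Robots rest only on a sparse set of cells. A robot that reaches an occupied resting cell takes it, and the former occupant continues along its own path. This operation permutes the configurations, so a uniformly random configuration stays uniformly random and large jams are unlikely at all times. If the resting cells are chosen well, every chain of evictions, including a cyclic one, can be carried out by ordinary moves into empty cells.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 recalls the policy of [1]. Section 5 presents the construction and states the main theorem, whose proof is completed in the Appendix. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Related Work

One line of work makes path execution safe under delays. Hönig et al. [4] and Ma et al. [3] take a timed plan and enforce its visiting order at each cell. We execute our schedules in the same way; our contribution is the construction of a short plan. Sahin and Ozay [1] choose the order at run time, building on [2]. Okumura et al. [5] look for paths that are safe under every timing. Lin et al. [7] give a deadlock guard for one-way lanes, which needs two places per segment. None of these works guarantees a makespan close to $C+D$.

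Abrahamsen et al. [6] show that feasibility is NP-hard already for $C=3$ when robots may start on each other's paths. Some assumption on the end cells is therefore needed. The maneuver in our Proposition 2 is similar to the one with which they resolve blocking cycles for $C=2$.

A second line of work is packet routing. Leighton, Maggs and Rao [8] obtain $O(C+D)$ with a constant-size queue on every edge, and Scheideler [9] reduces the size to two; see also [10]. Those queues let packets wait without blocking a link. We borrow from [8] the ideas of random initial offsets and of scheduling short time frames separately. Without buffers, one can either deflect packets off their paths [12] or forbid waiting after departure. The latter gives $O(CD)$ by a greedy choice of delays [11], which we adapt as a subroutine. Disser et al. [13] study two-way traffic on a line with waiting between segments.

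The eviction rule is the one used in cuckoo hashing [14]. That passing the motion on at each collision preserves the uniform distribution is the principle of event-chain Monte Carlo [15]. We apply it to labeled robots on arbitrary paths.

## 3 Problem Definition

Robots $r_1,\dots,r_N$ move through a workspace divided into cells. Robot $r_i$ follows a path $\pi_i$, a finite sequence of at least two cells. A *segment* is a nonempty sequence of consecutive cells of a path. A cell is *free* if it lies on only one path, and *shared* otherwise. The first and last cells of the paths are called *terminal*. The following is assumed throughout.

**Assumption 1.** No path repeats a cell, and every terminal cell is free.

As in [1], a policy gives each robot the command STOP or GO at every time step. Under GO the robot may reach its next cell or be delayed, and it eventually advances if GO is maintained. Two robots collide if they occupy the same cell.

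**Problem 1.** Design a policy that brings every robot to its last cell without collisions, whatever the delays, and has small makespan (latest arrival time).

A *schedule* is a sequence of steps that takes all robots to their last cells. In each step some robots advance by one cell. The cells they enter must be distinct and must be empty at the beginning of the step. A safe policy cannot send a robot toward an occupied cell, since the occupant might be delayed. Nor can it send two robots toward the same cell. Hence every run of a policy that solves Problem 1 is a schedule, and lower bounds for schedules apply to all policies.

The *congestion* $C$ is the largest number of paths through one cell. The *dilation* $D$ is the largest number of moves in one path. Every schedule has length at least $\max(C,D)$. We put $n=2ND$.

**Definition 1.** A *head-on stretch* is a segment whose reversal is also a segment of some path. In particular, every single cell is one. The *head-on length* $h$ is the largest number of cells in a head-on stretch. The traffic is *one-way* if $h=1$.

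A segment is *tight* if it can be cut into two head-on stretches. Two non-terminal cells are *close* if they are the two ends of a tight segment. The *head-on degree* $\Lambda$ is the largest number of cells close to one cell, or 1 if there are no close cells.

Thus a tight segment may offer no place to stand that is clear of oncoming traffic at both ends. Note that every segment of a head-on stretch is again a head-on stretch.

**Example 1.**

(a) For one-way traffic, tight segments have two cells. If the workspace graph has maximum degree $\Delta$, then $\Lambda\le\Delta$.

(b) On the square grid, suppose that every head-on stretch fits in an $H\times H$ box. Close cells then differ by less than $2H$ in each coordinate, so $\Lambda\le16H^2$.

(c) In a warehouse of maximum degree $\Delta$, suppose that two-way traffic is confined to disjoint aisles of at most $a$ cells, accessible only at their ends. Call each aisle, and each remaining cell, a zone. A zone has at most $2\Delta$ neighboring zones, and close cells lie in equal or neighboring zones. Hence $\Lambda\le(2\Delta+1)a$.

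## 4 Drinking sessions and rainbow cycles

We recall the policy of [1] for later comparison. Its *Path-Graph* has an edge of color $i$ for each move of $\pi_i$. A rainbow cycle is a directed cycle with no repeated color. The cells of each rainbow cycle are merged into one class, and this is repeated in the quotient graph until no rainbow cycle remains.

Two robots share a *bottle* for each cell that both visit. The *session* of a robot at a shared cell consists of the cells of the same class that it visits from there until its next free cell. To occupy the cell, the robot must hold all its bottles for this session. Sessions held at the same time are therefore disjoint.

Rainbow cycles of length two correspond exactly to head-on stretches of two cells. Our construction takes precautions against only these cycles.

## 5 Path execution as a sequence of pushes

### 5.1 Naive Formulation

Suppose that robots wait only in their first cells. Choose the departure times one robot at a time. Each visit of an earlier robot to a cell of the current path excludes three departure times. This gives a schedule of length $O(CD)$, as in [11].

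To improve on this, we let robots stop along the way. We must then prevent both deadlocks and long queues.

### 5.2 Berths and New Rules

Fix a set $U$ of non-terminal cells, called *berths*. The *stops* of a path are its berths and its two terminal cells. Its other cells are *transit cells*. A *leg* is a segment from one stop to the next.

**Definition 2.** A path is *$(U,L,M)$-regular* if it has at most $M$ legs, each leg has at most $L$ moves, and no leg joining two berths is tight.

In this subsection all paths are $(U,L,M)$-regular. It is convenient to let each robot run its path repeatedly: on reaching its last cell, it is put back on its first cell. Both cells are free, so this affects nobody else. In the end we will keep just one lap of each robot.

Fix an integer $T\ge2M$, and let $\pi_i$ have $m_i$ legs. Robot $r_i$ has a *position* in $\mathbb Z_T$. Positions $1,\dots,m_i-1$ stand for its berths, in order. At all other positions the robot is on its first cell. To *advance* is to add one to the position. An advance from $p\in\{0,\dots,m_i-1\}$ traverses leg $p+1$, and the other advances involve no motion.

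A *state* places the robots in $N$ numbered *slots*, one per slot, and gives each robot a position, so that no two robots are on the same berth. Let $\Omega$ be the set of states. The slots serve only to decide whose turn it is.

> **Algorithm 1: Push($a$)**
>
> 1. Advance the robot in slot $a$.
> 2. If it is now on the same berth as the robot in another slot $b$, let the two robots exchange slots, keeping their positions, and return to line 1.
> 3. Otherwise stop.

A *round* applies Push(1), …, Push($N$) in this order.

**Proposition 1.** *Each push terminates and is a permutation of $\Omega$. In each round, every robot advances at least once.*

*Proof.* Let $\Omega_a\supseteq\Omega$ be defined like $\Omega$, except that the robot in slot $a$ may share its berth with another robot. Line 1 is a permutation $A$ of $\Omega_a$. Let $X$ perform the exchange in line 2 when a berth is shared, and do nothing otherwise. Then $X$ is an involution of $\Omega_a$ that fixes $\Omega$ pointwise. Push($a$) applies $XA$ until the state is again in $\Omega$. The first-return map of a permutation of a finite set to a subset is a permutation of that subset.

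A robot that begins a round in slot $a$ stays there until it is evicted or Push($a$) is applied. In either case it advances. ∎

A push may describe a cyclic exchange of berths, which cannot be carried out by moving one robot after another through whole legs. Regularity provides a way around this.

**Proposition 2.** *The effect of a push can be obtained by single moves, each taking one robot forward into an empty cell. During each move, at most one other robot is on a transit cell.*

*Proof.* If the push consists of one advance, the robot either stays put or follows one leg to an empty stop.

Otherwise, let the advances be made by robots $\rho_1,\dots,\rho_k$ along legs $P_1,\dots,P_k$, where $k\ge2$. For $t<k$, the leg $P_t$ ends at a berth $u_t$ where $P_{t+1}$ begins, and $\rho_t\ne\rho_{t+1}$. Write $|P_t|$ for the number of cells of $P_t$.

For $1\le t<k$, let $e_t\ge1$ be the largest number such that the last $e_t$ cells of $P_t$, reversed, are the first $e_t$ cells of $P_{t+1}$. Let $E_t$ be this set of cells. It forms a head-on stretch in both legs. Put $e_0=e_k=1$. If $P_t$ joins two berths, then

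$$e_{t-1}+e_t<|P_t|, \tag{1}$$

since otherwise $P_t$ would be tight. The only other possibilities are that $P_1$ begins at a terminal cell or $P_k$ ends at one. Such a cell is free, so it lies in no $E_t$.

We may therefore define $\alpha_t$ as the cell of $P_t$ just before $E_t$, and $\beta_t$ as the cell of $P_{t+1}$ just after $E_t$. Neither is a berth. Neither lies in $E_t$, because paths do not repeat cells. Moreover $\alpha_t\ne\beta_t$, by the maximality of $e_t$.

First move $\rho_1$ to $\alpha_1$. Then, for $t=1,\dots,k-1$:

1. move $\rho_{t+1}$ from $u_t$ to $\beta_t$;
2. move $\rho_t$ from $\alpha_t$ to $u_t$;
3. move $\rho_{t+1}$ from $\beta_t$ to $\alpha_{t+1}$, or to the end of $P_k$ if $t+1=k$.

Throughout iteration $t$, all robots other than $\rho_t$ and $\rho_{t+1}$ are on stops. Step 1 uses only $E_t\cup\{\beta_t\}$, which avoids $\alpha_t$ and contains no berth except $u_t$. Step 2 enters only cells of $E_t$, which is now empty. In step 3 all other robots are on stops, and by (1) the cell $\alpha_{t+1}$ does not precede $\beta_t$. Finally, the end of $P_k$ is not occupied by another robot, because the push stops there. ∎

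### 5.3 Constructing Berths

Berths must be far enough apart to avoid tight legs, yet frequent along every path.

**Proposition 3.** *The following can be found in expected polynomial time.*

(a) *A set $U$ for which all paths are $(U,L,M)$-regular, with $L=O(\Lambda\log n)$ and $M=O(D/\Lambda+\log n)$.*

(b) *A family of $O(\log n)$ sets such that each path is $(U,L,M)$-regular for some $U$ in the family, with $L=O(\sqrt{hD}\log n)$ and $M=O(\sqrt{D/h}+\log n)$.*

*Proof.* We use the Chernoff bound $\Pr[Y\ge t]\le2^{-t}$, valid for a binomial variable $Y$ and $t\ge6\,\mathbb EY$.

(a) Mark each non-terminal cell independently with probability $q=1/(2\Lambda)$. Let $U$ consist of the marked cells that are close to no marked cell. Then no leg joining two berths is tight. The Chernoff bound gives the claimed $M$ for all paths with probability at least $3/4$.

To bound $L$, consider a set $Z$ of $3\Lambda k$ non-terminal cells, and reveal the marks gradually. Call a cell *fresh* if its mark is unrevealed and no cell close to it has been found marked.

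In one trial, take $\Lambda$ fresh cells of $Z$ and reveal them one by one until a marked cell $v$ appears. Then reveal the cells close to $v$ one by one until a marked cell $w$ appears. If $v$ exists and $w$ does not, then $v\in U$. Given the past, this has probability at least

$$\bigl(1-(1-q)^\Lambda\bigr)(1-q)^\Lambda\ \ge\ \tfrac12\bigl(1-e^{-1/2}\bigr)\ >\ \tfrac16 .$$

Only the chosen cells and the cells close to $v$ or $w$ can cease to be fresh. These are at most $3\Lambda$ cells, so $k$ trials are possible. Hence $\Pr[Z\cap U=\emptyset]\le(5/6)^k$.

Take $k$ to be a large multiple of $\log n$. A union bound over the at most $n$ segments of $3\Lambda k$ non-terminal cells gives $L\le3\Lambda k$ with probability at least $3/4$.

(b) Put each non-terminal cell in $U$ independently with probability $q=1/(2\sqrt{hD})$. A tight segment has at most $2h$ cells, so a path has at most $2hD$ tight segments. The probability that one of them joins two berths is at most $2hDq^2=1/2$.

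Draw $\lceil c\log n\rceil$ such sets, for a large constant $c$. With probability at least $3/4$, each path has no tight leg between berths for one of them. Also with probability at least $3/4$, for all of these sets, every leg has $O(q^{-1}\log n)$ moves and every path has $O(qD+\log n)$ berths.

In both parts the outcome can be checked, and the draw is repeated if it fails. ∎

### 5.4 Control Strategy

We compute a schedule as follows. Choose the berths, draw a random state, and run $2T$ rounds. Convert each round into moves by Proposition 2, letting unrelated pushes proceed in parallel. Finally, keep one lap of each robot. The Appendix specifies $T$ and the parallel timing.

The robots then need only the order in which the schedule visits each cell, as in [3]. Give each shared cell one bottle, initially held by its first visitor. We assume that a bottle that is sent arrives before the next time step.

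> **Algorithm 2: Control policy for $r_i$**
>
> 1. At the last cell of $\pi_i$, choose STOP.
> 2. Elsewhere, choose GO if the next cell is free or $r_i$ holds its bottle. Otherwise choose STOP.
> 3. After completing a move out of a shared cell, send the bottle of that cell to its next visitor, if there is one.

**Theorem 1.** *Under Assumption 1, a randomized algorithm computes in expected polynomial time a schedule of length*

$$S=O\Bigl(\min\bigl\{(\Lambda C+D)\log^9n,\ \ (\sqrt{hD}\,C+D)\log^{10}n\bigr\}\Bigr).$$

*With this schedule, Algorithm 2 brings all robots to their last cells without collisions, under arbitrary delays. Moreover:*

1. *If every move takes at most $\tau$ steps of GO, the makespan is at most $\tau S$.*
2. *If every GO succeeds independently with probability at least $1/\tau$, the makespan is $O(\tau(S+\log n))$ with probability at least $1-1/n$.*

The proof is given in the Appendix.

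**Remark 1.** Since every schedule has length at least $\max(C,D)$, Theorem 1 gives an $O(\Lambda\log^9n)$-approximation of the shortest schedule. The second bound in the theorem is useful for workspaces of large degree. For instance, it gives $\tilde O(C\sqrt D+D)$ for one-way traffic on any graph.

## 6 Results

We first compare Theorem 1 with the policy of [1], and then show that no policy has a substantially better worst-case guarantee in terms of $\Lambda$, $C$ and $D$.

### 6.1 One-Way Example

**Proposition 4.** *For every $k\ge2$ there is a one-way instance with $\Lambda=2$, $C=3k$ and $D=3k+1$ on which the policy of Section 4 has makespan $\Omega(k^2)$, even without delays.*

*Proof.* Take a ring of $4k$ cells $y_j$, indexed modulo $4k$, and $4k$ robots. Between its two terminal cells, $r_i$ visits $y_i,\dots,y_{i+3k-1}$. The ring is a rainbow cycle, since the edge from $y_i$ to $y_{i+1}$ has color $i$. The session of a robot therefore consists of all its remaining ring cells.

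An entering robot has a session of $3k$ cells. At that time, every robot that entered earlier has at most $k$ cells in its session, and so has made at least $2k-1$ moves. Thus the $4k$ entries are $\Omega(k)$ steps apart. ∎

On the same instance, Theorem 1 gives makespan $\tilde O(k)$.

### 6.2 Two-Way Example

**Theorem 2.** *For all integers $C,\ell\ge2$ there are $C$ paths satisfying Assumption 1, with congestion $C$, $h\le\ell$, $\Lambda\le2\ell$ and $D=O(\ell\log C)$, for which every schedule has length at least $\ell(C-1)/4$. The sum of the arrival times is at least $\ell C(C-1)/8$.*

*Proof.* Let $m=\lceil16\ln C\rceil$. Two random words in $\{0,1\}^m$ differ in fewer than $m/4$ places with probability at most $e^{-m/8}\le C^{-2}$. Hence there are words $x_1,\dots,x_C$ of which any two differ in at least $m/4$ places.

Take junction cells $z_0,\dots,z_m$ and disjoint corridors $Q_1,\dots,Q_m$, each a sequence of $\ell$ cells. Between its terminal cells, $r_i$ follows

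$$z_0,\ Q_1,\ z_1,\ Q_2,\ \dots,\ Q_m,\ z_m .$$

It traverses $Q_k$ forward if $x_i(k)=0$, and backward otherwise. Every head-on stretch with two or more cells lies within one corridor. A junction is therefore close to at most $2\ell$ cells, and a corridor cell to at most $\ell+1$.

Fix a schedule, and suppose that $r_i$ visits $z_{k-1}$ before $r_j$ does. Then $r_i$ enters $Q_k$ first. If the two robots have the same direction in $Q_k$, then $r_i$ also leaves first.

If they have opposite directions, they are never in $Q_k$ together. Otherwise $r_j$ would have entered at the end toward which $r_i$ is moving, and each would permanently stand between the other and its exit. So again $r_i$ leaves first, and $r_j$ enters $Q_k$ at least $\ell$ steps after $r_i$ does.

In both cases $r_i$ visits $z_k$ first. By induction, the robots enter all corridors in the same order.

Consider the first $t$ robots in this order. Each of the $t-1$ consecutive pairs has opposite directions in at least $m/4$ corridors. Hence in some corridor at least $(t-1)/4$ of these pairs have opposite directions. The $t$-th robot enters that corridor no earlier than step $\ell(t-1)/4$. Taking $t=C$ gives the first bound, and summing over $t$ gives the second. ∎

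We may add one long path that is disjoint from the others. This gives makespan $\Omega(\Lambda C+D)$ for any prescribed bounds $\Lambda\ge4$, $C\ge2$ and $D\ge c\Lambda\log C$, where $c$ is an absolute constant. In this range the worst-case optimal makespan is therefore $\Lambda C+D$, up to a factor $O(\log^9n)$.

### 6.3 Grid Example

By Example 1(b), Theorem 1 gives $\tilde O(H^2C+D)$ on the square grid. The previous construction can be drawn there by nesting the corridors.

**Theorem 3.** *For all integers $C\ge2$ and $H\ge64C$ there are $C$ paths in the square grid satisfying Assumption 1, with congestion $C$, $D=O(H^2)$ and all head-on stretches inside an $H\times H$ box, for which every schedule has length $\Omega(H^2C/\log C)$. In particular, the length is $\Omega(CD/\log C)$.*

*Proof.* Let $m$ be as above, so that $m+1\le8C\le H/8$. Let $w=\lfloor H/2\rfloor$, and let $s$ be the largest odd integer with $(m+1)(s+1)\le H$. Then $s=\Omega(H/\log C)$. For $0\le k\le m$ put

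$$B_k=[\,1-(k+1)s,\ k+1\,]\times[\,-w-k,\ k+1\,],\qquad z_k=(k+1,k+1).$$

The boxes are nested, and $B_m$ has at most $H$ rows and at most $H$ columns.

For $k\ge1$, let $Q_k$ consist of the cells of $B_k\setminus B_{k-1}$ other than $z_k$, in the following order.

1. Start at $(k+1,k)$ and go down the right column.
2. Go left along the bottom row to column $-ks$.
3. Traverse the $s$ leftmost columns alternately up and down, staying below the top row.
4. Since $s$ is odd, the last of these columns is traversed upward. Continue to the top row and follow it to $(k,k+1)$.

Both ends of $Q_k$ are adjacent to both $z_{k-1}$ and $z_k$. Also, $Q_k$ has at least $sw$ cells.

Robot $r_i$ starts at $(0,-i)\in B_0$, steps right, and goes up to $z_0$. It then follows the corridors as in Theorem 2. From $z_m$ it goes up $i$ cells and takes one step right. The terminal cells are free, no path repeats a cell, and only corridor edges are used in both directions.

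The timing argument for Theorem 2 needs only that each corridor has at least $\ell$ cells. It applies with $\ell=sw=\Omega(H^2/\log C)$. ∎

## 7 Conclusions

For simple paths with private end cells, we showed that makespan $\tilde O(\Lambda C+D)$ is always achievable, and that this is tight up to logarithms when $D=\Omega(\Lambda\log C)$. On workspaces of bounded degree, one-way traffic loses at most a polylogarithmic factor against $C+D$, whatever its rainbow cycles. Two-way traffic can lose a polynomial factor under every policy. This gives a worst-case explanation of the benefit of one-way corridors observed in [1].

Our policy fixes the visiting orders in advance, and its guarantee scales with the slowest robot. We have not treated paths with loops or shared end cells, and we have not optimized the logarithmic factor. We do not know whether that factor can be removed, or whether $\Lambda$ can be replaced by $h$ on every workspace.

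## Appendix: Proof of Theorem 1

First suppose that all paths are $(U,L,M)$-regular. We may take $M\le D$. For a sufficiently large constant $c$, put

$$K=\lceil c\log n\rceil,\qquad R=K^2,\qquad T=16C(R+1)^2+2M .$$

We construct a schedule of length at most

$$14\,TK^4L=O\bigl(LK^4(CK^4+M)\bigr). \tag{2}$$

**Step 1: Every round starts in a sparse state.** The *reach* of a robot at position $p$ consists of its stops at positions $p,\dots,p+R$, together with the legs traversed between these positions. Two robots are *linked* if their reaches contain a common berth. A *cluster* is a connected component of this relation. A state is *sparse* if every cluster has at most $K$ robots and every transit cell lies in at most $K$ reaches.

Consider a uniformly random state. Given the slots and all other positions, the position of a robot is uniform over the positions available to it. At least $T/2$ positions are available, since those that are not berths always are. Consequently,

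$$\Pr[\,k\text{ specified distinct robots are at specified positions}\,]\le(2/T)^k. \tag{3}$$

A cluster with more than $K$ robots contains a rooted tree on $K+1$ distinct robots in which each child is linked to its parent. There are at most $4^K$ shapes of such ordered trees, and $NT$ choices for the root and its position.

Given a parent and its position, there are at most $C(R+1)^2$ choices for a child and its position. Indeed, we choose a berth in the parent's reach, a robot that visits this berth, and a position whose reach contains it. By (3), the probability of a large cluster is at most

$$4^K\,NT\,\bigl(C(R+1)^2\bigr)^K(2/T)^{K+1}=2N\Bigl(\frac{8C(R+1)^2}{T}\Bigr)^K\le2N\,2^{-K}.$$

A transit cell is visited by at most $C$ robots, and it lies in the reach of each for $R$ positions. By (3), it lies in $K$ or more reaches with probability at most $(2CR/T)^K\le2^{-K}$. There are at most $ND$ transit cells. A uniform state therefore fails to be sparse with probability at most $2n2^{-K}$.

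Now start from a uniform state and run $2T$ rounds. By Proposition 1, the state at the start of each round is uniform. All of these states are sparse except with probability $4Tn2^{-K}$. Since $T=O(nK^4)$, this is at most $1/4$ when $c$ is large. Fix an initial state for which all of them are sparse.

**Step 2: Clusters evolve separately within a round.** Consider one cluster, delete all other robots, and apply the pushes of its slots in order. There are at most $K$ of them.

During Push($a$), the set of berths held by slots other than $a$ does not change, and it has at most $K-1$ elements. Every advance except the last ends on one of these berths. No robot arrives twice at the same berth during the push. To do so it would have to pass a position that is not a berth, and this would end the push.

Hence each robot advances at most $K$ times per push, and at most $R$ times in the round. In particular, it stays within its reach.

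Different clusters have no berth in common in their reaches. By induction on the advances, no robot in the actual round evicts a robot of another cluster. So the round acts on each cluster exactly as if that cluster were alone.

Proposition 2 now gives each cluster a sequence of single moves that realizes its part of the round. The sequence has at most

$$W=K\cdot R\cdot L=K^3L$$

moves. It begins and ends with all robots of the cluster on stops.

**Step 3: The clusters can move in parallel.** Each cluster waits for some delay and then makes its moves in consecutive steps. Different clusters can interfere only on transit cells.

A *visit* is a stay of one robot on a transit cell. Its *interval* runs from the step in which the robot enters through the step in which it leaves. It suffices to choose the delays so that visits by different clusters to the same cell have disjoint intervals. We use two bounds.

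- The intervals of one cluster have total length at most $3W$. Indeed, by Proposition 2, each step belongs to at most two intervals of the moving robot and at most one other interval.
- Each transit cell has at most $K$ visits in the round. Indeed, it lies in at most $K$ reaches, and no robot visits it twice because $R<T$.

Two visits to one cell, with intervals of lengths $w$ and $w'$, exclude fewer than $w+w'$ values of the difference between the two delays. For distinct clusters $B$ and $B'$, let $f(B,B')$ be the sum of $w+w'$ over all such pairs of visits. For every family $\mathcal F$ of clusters, the two bounds give

$$\sum_{\{B,B'\}\subseteq\mathcal F}f(B,B')\le3KW\,|\mathcal F| .$$

Thus every nonempty $\mathcal F$ contains a cluster $B$ with

$$\sum_{B'\in\mathcal F\setminus\{B\}}f(B,B')\le6KW .$$

Remove $B$ and recursively give the other clusters delays in $\{0,\dots,6KW\}$. At least one value in this range remains available for $B$.

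The round therefore takes at most $6KW+W\le7K^4L$ steps. Executing the $2T$ rounds one after another takes at most the number of steps in (2).

**Step 4: Extracting a schedule.** By Proposition 1, every robot advances at least $2T$ times, so it completes a full lap from its first cell to its last. Keep the moves of one such lap, at their original times. Leave the robot on its first cell before this lap and on its last cell afterward.

At every time, each robot is either where it was before this change or on one of its own free cells. All retained moves therefore remain legal, and we obtain a schedule satisfying (2).

**Step 5: Running time.** Only the choice of the initial state needs comment. In a uniform state, the pairs (robot, occupied berth) form a random matching. Its probability is proportional to the product of its edge weights, where each edge at $r_i$ has weight $1/(T-m_i+1)$.

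Jerrum and Sinclair [16] show that, for edge weights in $(0,1]$, such a matching can be sampled in polynomial time to within any fixed total variation distance. Use distance $1/4$. Give each unmatched robot a uniform position that is not a berth, and assign the slots uniformly.

All rounds then start in sparse states with probability at least $1/2$. We check this by simulation and repeat the draw if necessary.

**Step 6: The two length bounds.** Substituting Proposition 3(a) into (2) gives

$$O(\Lambda C\log^9n+D\log^5n).$$

For the second bound, use Proposition 3(b) to split the robots into $O(\log n)$ groups, each regular for one set of berths. Schedule the groups one after another, while the other robots wait on their terminal cells. By (2), the total length is

$$O\bigl(\sqrt{hD}\,C\log^{10}n+D\log^6n\bigr).$$

We keep the shorter of the two schedules. Let $S$ be its length.

**Step 7: Asynchronous execution.** Under Algorithm 2, a robot holds the bottle of any shared cell that it occupies or is moving toward. Hence there are no collisions.

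A move waits for at most two other moves. One is the robot's own previous move. The other is the move by which the previous visitor leaves the target cell. Both occur at earlier steps of the schedule.

By induction on the steps, every move is eventually completed. If each move takes at most $\tau$ steps, the same induction shows that the moves of step $t$ are completed by time $\tau t$. This proves statement 1.

For statement 2, the durations of the moves are dominated by independent geometric variables $G$ of mean $\tau$. These satisfy

$$\mathbb E\,e^{G/(2\tau)}\le\mathbb E\Bigl(1-\frac1{2\tau}\Bigr)^{-G}=2 .$$

The makespan is the largest total duration of a chain of moves, each waiting for the preceding one. A chain has at most $S$ moves, and there are at most $n2^S$ chains. Markov's inequality and a union bound give

$$\Pr[\text{makespan}>t]\le n\,4^S e^{-t/(2\tau)} .$$

For $t=2\tau(S\ln4+2\ln n)$, the right-hand side equals $1/n$. ∎
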